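# On the Randomness Required for the Second Order Guarantees of NEAR-DGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** NEAR-DGD minimizes a sum of $n$ $L$-smooth functions on $\mathbb R^p$ over a network by alternating gradient steps with $t$ rounds of consensus. It is known to avoid strict saddles when every node draws its own random initial point, which takes $np$ random numbers. We ask how many of these are needed, and in particular whether the nodes may share one random initial point. For every network, every $t$, every steplength $\alpha<1/L$ and every $p\ge2$, we show that the smallest dimension of an affine set of initial points on which the guarantee holds is exactly $pr$. Here $r$ is the first index at which the decreasingly ordered eigenvalues of the consensus matrix satisfy $(\mu_{r+1}/\mu_r)^t\le(1-\alpha L)/(1+\alpha L)$. Below this dimension, any bounded set of initial points can be attracted to a saddle, even on a problem with three critical points and almost identical local Hessians. A shared initial point therefore suffices if and only if $r=1$, while on long rings none of the $np$ random numbers can be spared. For the variant with $k$ consensus rounds at iteration $k$, we show that a shared initial point suffices when $\alpha L\le\sqrt{1-\mu_2}$, and that this bound is sharp.

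## I. Introduction

Consider $n\ge2$ nodes that communicate over a connected undirected graph in order to solve
$$\min_{x\in\mathbb R^p} f(x)=\sum_{i=1}^n f_i(x),\tag{1}$$
where the smooth and possibly nonconvex function $f_i$ is available only to node $i$.

A basic method for (1) is Distributed Gradient Descent (DGD) [2], whose nonconvex convergence is analyzed in [4], [5]. The NEAR-DGD method of Berahas, Bollapragada, Keskar and Wei [3] performs an adjustable number of consensus rounds between gradient steps. Iakovidou and Wei [1] constructed a Lyapunov function for the variant with a fixed number of rounds. They proved that the iterates almost surely avoid its strict saddles if the initial point has a density on $\mathbb R^{np}$.

Their proof follows the stable manifold approach of Lee et al. [6]. This approach has also been applied to DGD and gradient tracking [8], to primal-dual methods [9] and to distributed gradient flow [10]. Muşat and Boumal [7] recently extended it to a broad class of time-varying iterations. These results show that the bad initial points form a null set in the whole state space or, for gradient tracking, in a subspace of an enlarged state space dictated by the tracking variable. Another line of work injects noise at every iteration [11].

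Distributed methods are often started with all nodes at the same point, as in [12]. Even if this point is random, the initial state lies in a $p$-dimensional subspace of $\mathbb R^{np}$. That subspace is itself a null set, so the theorem of [1] says nothing about it. The same happens if only some nodes, or some coordinates, are randomized. This leads to the following question, which to our knowledge has not been studied:

*What is the smallest dimension of a random initialization that guarantees saddle avoidance, and can additional communication reduce it?*

### A. Contributions

We answer this question exactly for initializations on affine subspaces, which include all degenerate Gaussian distributions.

1. For $p\ge2$ and $t$ consensus rounds per iteration, the smallest dimension is $pr_t$, where $r_t$ is the explicit spectral index in (5) (Theorem III.7). For $p=1$, a line always suffices (Theorem III.3).
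2. For $p\ge 2$, a common random initial point suffices if and only if $\beta^t\le(1-\alpha L)/(1+\alpha L)$, where $\beta$ is the second largest eigenvalue of the consensus matrix. The threshold is unchanged if the local Hessians are required to be arbitrarily close to each other (Corollary III.8).
3. With $k$ rounds at iteration $k$, a common random initial point suffices on every network if $\alpha L\le\sqrt{1-\beta}$. This is also necessary on vertex-transitive networks once $p$ exceeds the multiplicity of $\beta$ (Theorem III.9).

The condition defining $r_t$ is a discrete analogue of the spectral gap condition for inertial manifolds. Its sharp form is due to Miklavčič [13] and Romanov [14], and our use of invariant cones comes from that theory; see [15]. Transferring a solution between neighboring modes when there is no gap is the idea behind the counterexamples of Eden, Kalantarov and Zelik [16]. Reachability between directions is a standard tool for bilinear control systems [17]. The additional difficulty here is that a prescribed direction must be reached exactly, using only Hessians of separable functions. Such a Hessian does not couple different nodes, and it has no effect at a node where the current vector vanishes.

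### B. Notation

Bold lowercase letters denote vectors $\mathbf v\in\mathbb R^{np}$ with blocks $v_1,\dots,v_n\in\mathbb R^p$, and $\bar v$ is the average of the blocks. A prime on a vector or matrix denotes transposition, and $\|\cdot\|$ is the Euclidean or the spectral norm. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $[x]_j=\langle x,e_j\rangle$. We write $1_n$ for the vector of ones and $\mathbf M=n^{-1}1_n1_n'\otimes I_p$ for the averaging matrix. The *direction* of an affine subspace is the linear subspace parallel to it.

### C. Organization

Section II describes the method and defines the property under study. Section III contains the positive results and the matching counterexamples. Section IV evaluates the answer on ring networks, and Section V concludes.

## II. The NEAR-DGD Method

Let $\mathbf f(\mathbf x)=\sum_i f_i(x_i)$. We work in the setting of [1].

**Assumption II.1 (Consensus matrix).** The matrix $\mathbf W\in\mathbb R^{n\times n}$ is symmetric, doubly stochastic and positive definite. Its entry $w_{ij}$ is positive exactly when $i=j$ or the nodes $i,j$ are adjacent.

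**Assumption II.2 (Objective).** The function $\mathbf f$ is $\mathcal C^2$ and coercive, and its gradient is $L$-Lipschitz.

**Assumption II.3 (Steplength).** The number $\gamma:=\alpha L$ lies in $(0,1)$.

We fix $\mathbf W$, $p$, $L$ and $\alpha$. An *instance* is a family $f_1,\dots,f_n$ satisfying Assumption II.2. The eigenvalues of $\mathbf W$ are
$$1=\mu_1>\mu_2=\beta\ge\mu_3\ge\dots\ge\mu_n>0,$$
with orthonormal eigenvectors $q_1=1_n/\sqrt n,\,q_2,\dots,q_n$. We set $\mu_{n+1}=0$ and
$$E_j=\operatorname{span}(q_1,\dots,q_j)\otimes\mathbb R^p .$$
Thus $E_1$ consists of the states in which all nodes agree.

### A. Iterates and safe subspaces

Let $\mathbf T_k=\mathbf W^{t(k)}\otimes I_p$, where $t(k)$ is the number of consensus rounds at iteration $k$. Given $\mathbf y_0$, the method computes
$$\mathbf x_k=\mathbf T_k\mathbf y_k,\qquad \mathbf y_{k+1}=\mathbf x_k-\alpha\nabla\mathbf f(\mathbf x_k).\tag{2}$$
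We study NEAR-DGD$^t$, where $t(k)=t\ge1$, and NEAR-DGD$^+$, where $t(k)=k$. Put $\mathbf T=\lim_k\mathbf T_k$. This is $\mathbf W^t\otimes I_p$ in the first case and $\mathbf M$ in the second.

The matrix $\mathbf A(\mathbf x)=I-\alpha\nabla^2\mathbf f(\mathbf x)$ is symmetric and block diagonal, and $\|\mathbf A(\mathbf x)-I\|\le\gamma$. The Jacobian of $\mathbf y_0\mapsto\mathbf x_k$ is the invertible matrix
$$\mathbf J_k(\mathbf y_0)=\mathbf T_k\mathbf A(\mathbf x_{k-1})\mathbf T_{k-1}\cdots\mathbf A(\mathbf x_0)\mathbf T_0.\tag{3}$$
The Lyapunov function of [1] for NEAR-DGD$^t$ and its Hessian are given by
$$\mathcal L_t(\mathbf y)=\mathbf f(\mathbf T\mathbf y)+\tfrac1{2\alpha}\mathbf y'(\mathbf T-\mathbf T^2)\mathbf y,\qquad \alpha\nabla^2\mathcal L_t(\mathbf y)=\mathbf T-\mathbf T\mathbf A(\mathbf T\mathbf y)\mathbf T.\tag{4}$$
A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

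**Definition 1 (Safe subspace).** An affine subspace $S\subset\mathbb R^{np}$ is *safe* for NEAR-DGD$^t$ if, for every instance and almost every $\mathbf y_0\in S$, the sequence $\{\mathbf y_k\}$ does not converge to a strict saddle of $\mathcal L_t$. It is safe for NEAR-DGD$^+$ if, for every instance and almost every $\mathbf y_0\in S$, the sequence $\{\mathbf x_k\}$ does not converge to a point $1_n\otimes x^\star$ with $x^\star$ a strict saddle of $f$. In both cases we use the Lebesgue measure of $S$.

In this language, [1] proves that $\mathbb R^{np}$ is safe for NEAR-DGD$^t$.

**Definition 2 (Gap index).** We let
$$r_t=\min\left\{j\in\{1,\dots,n\}:\ \Big(\frac{\mu_{j+1}}{\mu_j}\Big)^t\le\frac{1-\gamma}{1+\gamma}\right\}.\tag{5}$$

The index $r_t$ is nonincreasing in $t$ and equals $1$ for large $t$.

## III. Convergence Analysis

### A. Second order guarantees from a subspace

We first reduce safety to a statement about the Jacobians (3). The proof combines the classical cone argument behind stable manifold theorems with the Lebesgue density theorem.

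**Lemma III.1 (Transversality).** Let $S$ be an affine subspace with direction $V$ of dimension $d\ge1$. Let $\mathcal C$ be a closed cone that contains $\mathbf J_k(\mathbf y_0)V$ for all $k$ and all $\mathbf y_0\in S$. Let $\mathcal X\subset\mathbb R^{np}$. Suppose that for each $\mathbf x^\star\in\mathcal X$ there are $\sigma>1$ and $\mathbf u\neq0$ such that

- (i) $\mathbf A(\mathbf x^\star)\mathbf T\mathbf u=\sigma\mathbf u$;
- (ii) no $d$-dimensional linear subspace contained in $\mathcal C$ is orthogonal to $\mathbf u$.

Then for almost every $\mathbf y_0\in S$, the sequence $\{\mathbf x_k\}$ does not converge to a point of $\mathcal X$.

*Proof.* Fix $\mathbf x^\star\in\mathcal X$ and let $\mathbf N=\mathbf T\mathbf A(\mathbf x^\star)$. Decompose $\mathbb R^{np}=X^c\oplus X^u$ into the invariant subspaces of $\mathbf N$ for the eigenvalues of modulus at most $1$ and greater than $1$, respectively. Write $\mathbf v=\mathbf v^c+\mathbf v^u$ accordingly. For $\mathbf v\in X^c$, (i) gives $\langle\mathbf u,\mathbf v\rangle=\sigma^{-k}\langle\mathbf u,\mathbf N^k\mathbf v\rangle\to0$. Hence $X^c\perp\mathbf u$.

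Choose norms $|\cdot|$ on the two subspaces and numbers $1<b_1<b_2$ with $|\mathbf N\mathbf v|\le b_1|\mathbf v|$ on $X^c$ and $|\mathbf N\mathbf v|\ge b_2|\mathbf v|$ on $X^u$. The $d$-dimensional subspaces contained in $\mathcal C$ form a compact family, and by (ii) none of them lies in $X^c$. So there is $\eta>0$ such that none of them lies in
$$\mathcal K=\{\mathbf v:\ |\mathbf v^u|\le\eta|\mathbf v^c|\}.$$
For $\mathbf v\notin\mathcal K$, the norm $\|\mathbf v\|$ is at most a constant times $|\mathbf v^u|$. Consequently, every matrix $\tilde{\mathbf N}$ close enough to $\mathbf N$ satisfies
$$|(\tilde{\mathbf N}\mathbf v)^u|>\tfrac{b_1+b_2}{2}|\mathbf v^u|>\eta|(\tilde{\mathbf N}\mathbf v)^c|\qquad\text{for all }\mathbf v\notin\mathcal K.\tag{6}$$

The difference of two trajectories obeys $\mathbf d_{k+1}=\mathbf T_{k+1}\tilde{\mathbf A}_k\mathbf d_k$, where $\tilde{\mathbf A}_k$ is the mean of $\mathbf A(\cdot)$ over the segment joining their $k$-th iterates. Choose an open ball $U$ around $\mathbf x^\star$ and an index $k_0$ such that (6) applies to $\mathbf T_{k+1}\tilde{\mathbf A}_k$ whenever this segment lies in $U$ and $k\ge k_0$. For $K\ge k_0$, define the Borel set
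$$\mathcal N_K=\{\mathbf y_0\in S:\ \mathbf x_k\in U\text{ for all }k\ge K\}.$$
Any two trajectories starting in $\mathcal N_K$ have $\mathbf d_K\in\mathcal K$, since otherwise (6) would make $\mathbf d_k$ unbounded.

Suppose that $\mathcal N_K$ has positive measure, and let $\mathbf y_0\in\mathcal N_K$ be a density point. For each $\mathbf v\in V$, the set $\mathcal N_K$ contains points $\mathbf y_0+s\mathbf v+o(s)$ as $s\downarrow0$. Since $\mathcal K$ is a closed cone, it follows that $\mathbf J_K(\mathbf y_0)\mathbf v\in\mathcal K$. The $d$-dimensional subspace $\mathbf J_K(\mathbf y_0)V$ then lies in $\mathcal C\cap\mathcal K$, contradicting the choice of $\eta$.

Thus every $\mathcal N_K$ is null. Countably many of the balls $U$ cover $\mathcal X$, and a trajectory converging to a point of $\mathcal X$ eventually remains in one of them. ∎

We now construct a suitable cone for NEAR-DGD$^t$. Let $r=r_t$, $a=1-\gamma$ and $b=1+\gamma$. Write $\mathbf v=\mathbf v_++\mathbf v_-$ with $\mathbf v_+\in E_r$ and $\mathbf v_-\perp E_r$, and define
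$$Q(\mathbf v)=a\|\mathbf v_+\|^2-b\|\mathbf v_-\|^2,\qquad Q^*(\mathbf v)=a^{-1}\|\mathbf v_+\|^2-b^{-1}\|\mathbf v_-\|^2 .$$

**Lemma III.2 (Invariant cone).** Let $\rho=a\mu_r^t<1$. If $\|\mathbf A-I\|\le\gamma$, then for all $\mathbf v$,
$$Q(\mathbf T\mathbf v)\ge\rho^2Q^*(\mathbf v),\qquad Q^*(\mathbf A\mathbf v)\ge Q(\mathbf v)+\frac{\|(\mathbf A\mathbf v)_+-a\mathbf v_+\|^2}{a\gamma}.\tag{7}$$

*Proof.* We have $Q(\mathbf T\mathbf v)\ge a\mu_r^{2t}\|\mathbf v_+\|^2-b\mu_{r+1}^{2t}\|\mathbf v_-\|^2$. By (5), $b\mu_{r+1}^t\le\rho$, which gives the first inequality.

For the second, put $\mathbf w=\mathbf A\mathbf v$. Expanding the squares yields the identity
$$\gamma\big(Q^*(\mathbf w)-Q(\mathbf v)\big)=\frac{\|\mathbf w_+-a\mathbf v_+\|^2}{a}+\frac{\|\mathbf w_--b\mathbf v_-\|^2}{b}+\big(\gamma^2\|\mathbf v\|^2-\|\mathbf w-\mathbf v\|^2\big).$$
The last two summands are nonnegative. ∎

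**Theorem III.3 (Safe subspaces).** Every affine subspace with direction $E_{r_t}$ is safe for NEAR-DGD$^t$. If $p=1$, so is every line whose direction is spanned by a vector with nonnegative entries.

*Proof.* We apply Lemma III.1 to the points $\mathbf x^\star=\mathbf T\mathbf y^\star$, where $\mathbf y^\star$ is a strict saddle of $\mathcal L_t$. Let $\mathbf A=\mathbf A(\mathbf x^\star)$. By (4), the matrix $\mathbf T^{1/2}\mathbf A\mathbf T^{1/2}$ has an eigenvalue $\sigma>1$. It is similar to $\mathbf A\mathbf T$, so $\mathbf A\mathbf T\mathbf u=\sigma\mathbf u$ for some $\mathbf u\ne0$.

Take $\mathcal C=\{Q\ge0\}$. Since $Q^*\ge0$ on $E_r$, (3) and (7) give $\mathbf J_kE_r\subset\mathcal C$ for all $k$. Applying both inequalities in (7) to the eigenvector, we obtain
$$\sigma^2Q^*(\mathbf u)\ge\rho^2Q^*(\mathbf u)+\frac{\|\sigma\mathbf u_+-a\mathbf T\mathbf u_+\|^2}{a\gamma}\ge\rho^2Q^*(\mathbf u)+\frac{(\sigma-a)^2}{a\gamma}\|\mathbf u_+\|^2 .$$
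As $\sigma>\rho$, we get $Q^*(\mathbf u)\ge0$ and hence $\mathbf u_+\ne0$. The same inequality then gives $Q^*(\mathbf u)>0$, that is, $\|\mathbf u_-\|<\sqrt{b/a}\,\|\mathbf u_+\|$.

A $pr$-dimensional subspace of $\mathcal C$ projects injectively into $E_r$, and therefore onto it. So it contains a vector $\mathbf v$ with $\mathbf v_+=\mathbf u_+$ and $\|\mathbf v_-\|\le\sqrt{a/b}\,\|\mathbf u_+\|$. For this vector,
$$\langle\mathbf u,\mathbf v\rangle\ge\|\mathbf u_+\|^2-\|\mathbf u_-\|\|\mathbf v_-\|>0.\tag{8}$$
This verifies (ii) and proves the first claim.

For $p=1$ we use positivity, as in the theory of monotone systems [18]. All factors in (3) have nonnegative entries, so we may take $\mathcal C=\mathbb R^n_+\cup(-\mathbb R^n_+)$. The matrix $\mathbf A\mathbf T$ is nonnegative and irreducible, and its spectral radius exceeds $1$. Its Perron vector has positive entries and so satisfies (i) and (ii). ∎

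### B. Convergence to saddle points

In this subsection $p\ge2$, and we show that no subspace of smaller dimension is safe. We first show that any finite sequence of local Hessians can be realized along trajectories that end at a saddle. We then choose the sequence.

**Definition 3 (Admissible matrix).** For $\varepsilon>0$, a block diagonal matrix with symmetric $p\times p$ blocks $A_1,\dots,A_n$ is *$\varepsilon$-admissible* if $\|A_i-I_p\|<\gamma$ and $\|A_i-A_j\|<\varepsilon$ for all $i,j$.

**Definition 4 (Benign instance).** An instance is *benign* if all $f_i$ are $\mathcal C^\infty$ and the following hold.

- The function $f$ has exactly three critical points, all nondegenerate: two global minimizers and a strict saddle $x^\star$.
- For every $t\ge1$, the critical points of $\mathcal L_t$ are the three corresponding vectors $1_n\otimes x$. They are nondegenerate and of the same types.

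Nondegeneracy implies the Kurdyka-Łojasiewicz (KL) property. A benign instance therefore meets all the hypotheses that [1] places on the objective, including the strict saddle property of $\mathcal L_t$.

**Lemma III.4 (Realization).** Consider either variant of the method. Let $\mathbf A_0,\dots,\mathbf A_{K-1}$ be $\varepsilon$-admissible, with $K\ge1$, and let $e\in\mathbb R^p$ be a unit vector. Put
$$\Phi=\mathbf A_{K-1}\mathbf T_{K-1}\cdots\mathbf A_0\mathbf T_0,\qquad \mathbf u=\Phi'(1_n\otimes e).$$
Let $\Omega\subset\mathbb R^{np}$ be a bounded set on which $\langle\mathbf u,\cdot\rangle$ is constant. Then there is a benign instance, with $\alpha\|\nabla^2f_i-\nabla^2f_j\|\le\varepsilon$ everywhere, such that $\mathbf x_k$ and $\mathbf y_k$ converge to $1_n\otimes x^\star$ for every $\mathbf y_0\in\Omega$.

*Proof.* By an orthogonal change of coordinates in $\mathbb R^p$, we may assume that $e=e_1$.

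*Step 1: construction.* Fix $\ell\in(0,L)$ with $\beta(1+\alpha\ell)<1$. Let $\omega$ be an even $\mathcal C^\infty$ function on $\mathbb R$ whose second derivative equals $-1$ on $[0,1]$, is nondecreasing on $[1,2]$ and equals $1$ on $[2,\infty)$. Its first derivative is convex on $[0,\infty)$ and has exactly one positive zero, which is simple. Hence
$$h(x)=\ell\Big(\omega([x]_1)+\tfrac12\sum_{j\ge2}[x]_j^2\Big)$$
is coercive and has three critical points, all nondegenerate: two minimizers of equal value and a saddle at $0$. Moreover $\|\nabla^2h\|\le\ell$. In the slab $|[x]_1|\le1$ we have
$$x-\alpha\nabla h(x)=\Lambda x,\qquad \Lambda=\operatorname{diag}(1+\alpha\ell,1-\alpha\ell,\dots,1-\alpha\ell).$$

Let $c_k=\Lambda^k(se_1+e_2)$, where the parameter $s$ satisfies $|s|\le\frac12(1+\alpha\ell)^{-K}$ and will be chosen last. All constants below, including $\eta$ and $\delta$, are independent of $s$.

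Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\eta>0$, define the logarithmic cutoff $\chi(x)=\chi_0(\eta\log(\|x\|/\eta))$, with $\chi(0)=1$. It equals $1$ near $0$, vanishes for $\|x\|\ge\eta$, and satisfies $\|x\|\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|=O(\eta)$. For symmetric $D$, the function $\varphi_D(x)=\frac12\chi(x)\,x'Dx$ therefore obeys
$$\|\nabla\varphi_D\|+\|\nabla^2\varphi_D-\chi D\|\le C\eta\|D\|.\tag{9}$$
Denote the blocks of $\mathbf A_k$ by $A_{i,k}$, and set
$$f_i(x)=h(x)+\sum_{k=0}^{K-1}\varphi_{D_{i,k}}(x-c_k),\qquad D_{i,k}=\alpha^{-1}(\Lambda-A_{i,k}).$$

For small $\eta$, the balls of radius $\eta$ around $c_0,\dots,c_{K-1}$ are disjoint. They lie in the slab and in the half-space $[x]_2>m$, where $m=(1-\alpha\ell)^{K-1/2}$. Outside these balls $f_i=h$. On the $k$-th ball, (9) gives
$$I_p-\alpha\nabla^2f_i=(1-\chi)\Lambda+\chi A_{i,k}+O(\eta),$$
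with $\chi$ evaluated at $x-c_k$. Since $\ell<L$ and the inequalities in Definition 3 are strict, for small $\eta$ we have $\|\nabla^2f_i\|\le L$ and $\alpha\|\nabla^2f_i-\nabla^2f_j\|\le\varepsilon$. Finally, wherever $\chi(x-c_k)=1$,
$$x-\alpha\nabla f_i(x)=c_{k+1}+A_{i,k}(x-c_k).\tag{10}$$

*Step 2: critical points.* If $\mathbf y$ is critical for $\mathcal L_t$ and $\mathbf P=\mathbf W^t\otimes I_p$, then $\mathbf x=\mathbf P\mathbf y$ solves
$$\mathbf x=\mathbf P(\mathbf x-\alpha\nabla\mathbf f(\mathbf x)).$$
If $x$ is critical for $f$, then $\mathbf x=1_n\otimes x$ solves the same equation with $\mathbf P=\mathbf M$. In both cases, averaging the blocks gives $\sum_i\nabla f_i(x_i)=0$. The matrix $\mathbf P-\mathbf M$ vanishes on $E_1$ and has norm at most $\beta$. Comparing $x_i-\alpha\nabla f_i(x_i)$ with $\bar x-\alpha\nabla h(\bar x)$ and using (9), we get
$$\|\mathbf x-\mathbf M\mathbf x\|\le\beta(1+\alpha\ell)\|\mathbf x-\mathbf M\mathbf x\|+O(\eta).$$
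Hence $\|\mathbf x-\mathbf M\mathbf x\|=O(\eta)$ and $\nabla h(\bar x)=O(\eta)$, uniformly in $t$. In particular $[x_i]_2=O(\eta)<m$ for small $\eta$, so $f_i=h$ near $x_i$. The same estimates now hold without error terms, which gives $\mathbf x=1_n\otimes\bar x$ and $\nabla h(\bar x)=0$.

Conversely, all $f_i$ equal $h$ near each critical point $x$ of $h$. So $x$ is critical for $f$, and $1_n\otimes x$ is critical for $\mathcal L_t$. By (4), the eigenvalues of $\alpha\nabla^2\mathcal L_t$ there are $\mu_j^t(1-\mu_j^t(1-\alpha\lambda))$, where $\lambda$ ranges over the eigenvalues of $\nabla^2h(x)$. They equal $\alpha\lambda$ for $j=1$ and are positive for $j\ge2$. The instance is therefore benign, with $x^\star=0$. We now fix $\eta$.

*Step 3: trajectories.* Let $\mathbf y_0=1_n\otimes c_0+\mathbf v$ with $\|\mathbf v\|\le\delta$. If $\delta$ is small, (10) applies at every node during the first $K$ iterations, and $\mathbf y_K=1_n\otimes c_K+\Phi\mathbf v$. Suppose that
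$$ns(1+\alpha\ell)^K+\langle\mathbf u,\mathbf v\rangle=0.\tag{11}$$
Then the first coordinates of the blocks of $\mathbf y_K$ form a vector in $\mathbb R^n$ with sum zero and norm at most $\|\Phi\|\delta$. For small $\delta$ this norm is below $1$, and the second coordinates are below $m$ in absolute value.

While these two bounds hold, the iteration is $\mathbf y_{k+1}=(\mathbf W^{t(k)}\otimes\Lambda)\mathbf y_k$, and $t(k)\ge1$ for $k\ge K$. The vector of first coordinates keeps sum zero and contracts by the factor $\beta(1+\alpha\ell)<1$. The other coordinates contract by $1-\alpha\ell$ in the maximum norm. So the bounds persist, and $\mathbf y_k,\mathbf x_k\to0$.

*Step 4: rescaling.* Let $\langle\mathbf u,\cdot\rangle=c$ on $\Omega$. Choose $R$ so large that $\|\mathbf y\|\le R\delta$ on $\Omega$ and that $s=-c/(Rn(1+\alpha\ell)^K)$ is in the permitted range. Replace $f_i$ by $x\mapsto R^2f_i(c_0+x/R)$. This preserves the Hessian bounds and Definition 4. The map $\mathbf y\mapsto1_n\otimes c_0+\mathbf y/R$ sends trajectories of the new instance to those of the old one, and it sends $\Omega$ to initial points that satisfy (11). ∎

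It remains to determine which vectors $\mathbf u$ can occur in Lemma III.4 for NEAR-DGD$^t$. Fix $\varepsilon>0$. For nonzero vectors, write $\mathbf v\rightsquigarrow\mathbf w$ if $\mathbf w$ is a nonzero multiple of
$$\mathbf T\mathbf A_0\mathbf T\mathbf A_1\cdots\mathbf T\mathbf A_{K-1}\mathbf v$$
for some $K\ge1$ and some $\varepsilon$-admissible matrices $\mathbf A_k$. This relation is transitive and is unaffected by rescaling either vector.

We will use the following fact. For $z,c\in\mathbb R^p$ with $z\ne0$,
$$\text{there is a symmetric }D\text{ with }Dz=c\text{ and }\|D\|=\|c\|/\|z\|.\tag{12}$$
Indeed, one can take a multiple of a reflection or of the identity.

**Lemma III.5 (Local controllability).** Let $B$ be a symmetric $p\times p$ matrix with $\|B-I_p\|<\gamma$, and let $\mathbf u$ be an eigenvector of $\mathbf W^t\otimes B$. Then $\mathbf v\rightsquigarrow\mathbf w$ for all $\mathbf v,\mathbf w$ in some neighborhood of $\mathbf u$.

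*Proof.* Let $\nu>0$ be the eigenvalue. Put $\hat B=B/\nu$ and $\mathbf G=\mathbf W^t\otimes\hat B$, so that $\mathbf G\mathbf u=\mathbf u$. If $\mathbf A$ has blocks $B+D_i$ with $D_iz_i=Bc_i$, then $\mathbf T\mathbf A\mathbf z=\nu\mathbf G(\mathbf z+\mathbf c)$. By (12), there is therefore $\kappa>0$ such that
$$\mathbf z\rightsquigarrow\mathbf G(\mathbf z+\mathbf c)\qquad\text{whenever }\|c_i\|\le\kappa\|z_i\|\text{ for all }i.\tag{13}$$
Some blocks of $\mathbf u$ may vanish. We deal with this by temporarily adding a vector of $E_1$.

Pick a node $j$ with $u_j\ne0$, and let $\iota_j\in\mathbb R^n$ be its indicator vector. The eigenvalues of $\mathbf W^t$ are nonzero and the eigenvalue $1$ is simple. Polynomial interpolation thus gives numbers $\pi_1,\dots,\pi_n$ with $\sum_{l=1}^n\pi_l\mathbf W^{tl}=1_n1_n'$. Given $\xi\in\mathbb R^p$, apply the move (13) $n$ times, with inputs $\mathbf c=\pi_l\,\iota_j\otimes\hat B^{-l}\xi$ for $l=n,n-1,\dots,1$. The result is
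$$\mathbf G^n\mathbf z+\sum_{l=1}^n\pi_l\mathbf W^{tl}\iota_j\otimes\xi=\mathbf G^n\mathbf z+1_n\otimes\xi .$$
These inputs act only at node $j$. As $(\mathbf z,\xi)\to(\mathbf u,0)$, they tend to zero and all intermediate states tend to $\mathbf u$. Hence there is $\delta>0$ such that
$$\mathbf z\rightsquigarrow\mathbf G^n\mathbf z+1_n\otimes\xi\qquad\text{whenever }\|\mathbf z-\mathbf u\|<\delta,\ \|\xi\|<\delta.\tag{14}$$

Fix $\xi\ne0$ so small that $\xi$, $\hat B^{n+1}\xi$ and $1_n\otimes\hat B\xi$ have norm less than $\delta$, and that all blocks of $\mathbf u+1_n\otimes\xi$ are nonzero. For $\mathbf v,\mathbf w$ close enough to $\mathbf u$, we claim that
$$\mathbf v\ \rightsquigarrow\ \mathbf G^n\mathbf v+1_n\otimes\xi\ \rightsquigarrow\ \mathbf G^{-n}\mathbf w+1_n\otimes\hat B\xi\ \rightsquigarrow\ \mathbf w .$$
The first relation is (14). The second is (13) with $\mathbf c=\mathbf G^{-n-1}\mathbf w-\mathbf G^n\mathbf v$. This input tends to zero as $\mathbf v,\mathbf w\to\mathbf u$, while every block of the current state stays away from zero. The third is (14) with $-\hat B^{n+1}\xi$ in place of $\xi$. ∎

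**Lemma III.6 (Reachable directions).** We have $1_n\otimes e_1\rightsquigarrow\mathbf u$ for every nonzero $\mathbf u\in E_{r_t}$.

*Proof.* Let $B$ be as in Lemma III.5, and let $\mathbf v,\mathbf w$ be nonzero vectors in the same eigenspace of $\mathbf W^t\otimes B$. After changing the sign of $\mathbf w$ if necessary, the segment joining them consists of eigenvectors. Covering it by finitely many neighborhoods from Lemma III.5 shows that $\mathbf v\rightsquigarrow\mathbf w$.

Let $j<r_t$. By (5), there is $s\in[0,\gamma)$ with $\mu_j^t(1-s)=\mu_{j+1}^t(1+s)$. For $B=\operatorname{diag}(1-s,1+s,1,\dots,1)$, the vectors $q_j\otimes e_1$ and $q_{j+1}\otimes e_2$ lie in the same eigenspace. Using this matrix and then $B=I_p$, we find
$$q_j\otimes e_1\rightsquigarrow q_{j+1}\otimes e_2\rightsquigarrow q_{j+1}\otimes e_1 .$$
By induction and one more use of $B=I_p$, the vector $1_n\otimes e_1$ reaches every eigenvector of $\mathbf T$ in $E_{r_t}$.

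For any nonzero $\mathbf u\in E_{r_t}$, the unit vectors $\mathbf T^{-k}\mathbf u/\|\mathbf T^{-k}\mathbf u\|$ converge to such an eigenvector $\mathbf u^\infty$, because $\mathbf T$ is positive definite. For large $k$, Lemma III.5 gives $\mathbf u^\infty\rightsquigarrow\mathbf T^{-k}\mathbf u$. Finally $\mathbf T^{-k}\mathbf u\rightsquigarrow\mathbf u$, since the identity is admissible. ∎

We can now prove the main result.

**Theorem III.7 (Minimal dimension).** Let $p\ge2$. The smallest dimension of a safe affine subspace for NEAR-DGD$^t$ is $pr_t$.

More precisely, let $S$ be an affine subspace with $\dim S<pr_t$, let $\Omega\subset S$ be bounded and let $\varepsilon>0$. Then there is a benign instance, with $\alpha\|\nabla^2f_i-\nabla^2f_j\|\le\varepsilon$ everywhere, on which all nodes converge to the strict saddle $x^\star$ from every $\mathbf y_0\in\Omega$.

*Proof.* The subspace $E_{r_t}$ has dimension $pr_t$ and is safe by Theorem III.3. If $\dim S<pr_t$, some nonzero $\mathbf u\in E_{r_t}$ is orthogonal to the direction of $S$, so $\langle\mathbf u,\cdot\rangle$ is constant on $\Omega$. By Lemma III.6, $\mathbf u$ is a multiple of $\Phi'(1_n\otimes e_1)$ for a product $\Phi$ as in Lemma III.4. That lemma provides the instance. Taking $\Omega$ to be a ball in $S$ shows that $S$ is not safe. ∎

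**Corollary III.8 (Common and partial initialization).** Let $p\ge2$ and consider NEAR-DGD$^t$.

1. The subspace $E_1$ of common initial points is safe if and only if
$$\beta^t\le\frac{1-\alpha L}{1+\alpha L}.$$
This remains true if we allow only instances whose local Hessians differ by at most a given positive constant.
2. If some nodes start at random and the others start at prescribed points, then safety requires at least $r_t$ random nodes.
3. If $r_t=n$, then no proper affine subspace of $\mathbb R^{np}$ is safe.

*Proof.* The inequality in the first statement is equivalent to $r_t=1$. All three statements now follow from Theorems III.3 and III.7. ∎

The positivity of the constant in the first statement matters. If the functions $f_i$ are identical, a common initial point reduces (2) to gradient descent on $f$. The method then almost surely avoids the strict saddles of $f$ for every $t$, by [6].

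### C. Increasing numbers of consensus rounds

NEAR-DGD$^+$ eventually exceeds the threshold of Corollary III.8. However, its early iterations may already have mapped the common initial points into the stable manifold of a saddle. The next theorem determines when this can happen. We call $\mathbf W$ *vertex-transitive* if any node can be mapped to any other by a permutation of the nodes that preserves the weights.

**Theorem III.9 (Threshold for NEAR-DGD$^+$).**

1. If $\alpha L\le\sqrt{1-\beta}$, then $E_1$ is safe for NEAR-DGD$^+$.
2. Suppose that $\alpha L>\sqrt{1-\beta}$, that $\mathbf W$ is vertex-transitive, and that $p$ exceeds the multiplicity of $\beta$. Then for every bounded $\Omega\subset E_1$ there is a benign instance on which all nodes converge to the strict saddle $x^\star$ from every $\mathbf y_0\in\Omega$.

Every $\beta\in(0,1)$ arises from a two-node network, where the second statement applies for all $p\ge2$. So the bound cannot be improved for any value of $\beta$.

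*Proof.* In this proof $\mathbf v_+=\mathbf M\mathbf v$ and $\mathbf v_-=\mathbf v-\mathbf v_+$. For $\mathbf v\ne0$, let $\theta(\mathbf v)\in[0,\pi/2]$ be the angle between $\mathbf v$ and $E_1$, so that $\tan\theta(\mathbf v)=\|\mathbf v_-\|/\|\mathbf v_+\|$.

1) Put $\psi=\arcsin\gamma$, $\tau=\tan\psi$ and $\kappa=1-\gamma^2=(1+\tau^2)^{-1}$. By hypothesis $\beta\le\kappa$. If $\|\mathbf A-I\|\le\gamma$, the angle between $\mathbf v$ and $\mathbf A\mathbf v$ is at most $\psi$. Hence $\theta(\mathbf A\mathbf v)\le\theta(\mathbf v)+\psi$. Also $\tan\theta(\mathbf T_k\mathbf v)\le\kappa^k\tan\theta(\mathbf v)$.

For nonzero $\mathbf v\in E_1$, let $\theta_k=\theta(\mathbf J_k\mathbf v)$. We claim that
$$\tau\tan\theta_k\le1-\kappa^k.\tag{15}$$
This holds for $k=0$. If it holds for $k-1$, then $\theta_{k-1}+\psi<\pi/2$, and the addition formula for the tangent gives
$$\tau\tan\theta_k\le\kappa^k\,\frac{\tau\tan\theta_{k-1}+\tau^2}{1-\tau\tan\theta_{k-1}}\le\kappa^k\,\frac{1+\tau^2-\kappa^{k-1}}{\kappa^{k-1}}=1-\kappa^k .$$
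By (15), the cone $\mathcal C=\{\mathbf v:\tau\|\mathbf v_-\|\le\|\mathbf v_+\|\}$ contains $\mathbf J_kE_1$ for all $k$.

Let $x^\star$ be a strict saddle of $f$ and let $\mathbf A=\mathbf A(1_n\otimes x^\star)$. The matrix $I_p-\frac\alpha n\nabla^2f(x^\star)$ has a unit eigenvector $e$ with eigenvalue $\sigma>1$. The vector $\mathbf u=\mathbf A(1_n\otimes e)$ satisfies $\mathbf u_+=\sigma1_n\otimes e$, and therefore $\mathbf A\mathbf M\mathbf u=\sigma\mathbf u$. Furthermore,
$$\|\mathbf u_-\|\le\|(\mathbf A-I)(1_n\otimes e)\|\le\gamma\sqrt n<\tau\|\mathbf u_+\|.$$
Any $p$-dimensional subspace of $\mathcal C$ contains a vector $\mathbf v$ with $\mathbf v_+=\mathbf u_+$, and (8) holds for this vector. Lemma III.1 completes the proof of the first statement.

2) Let $d<p$ be the multiplicity of $\beta$. Take an $n\times d$ matrix whose columns are an orthonormal basis of the corresponding eigenspace. The squared norms of its rows are the diagonal entries of the spectral projector, and these are equal by transitivity. After normalization, the rows give unit vectors $s_1,\dots,s_n\in\operatorname{span}(e_1,\dots,e_d)$. Their concatenation $\mathbf s$ satisfies $\mathbf T_k\mathbf s=\beta^k\mathbf s$ and $\mathbf M\mathbf s=0$. Define
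$$\mathbf v(\theta)=\cos\theta\,(1_n\otimes e_p)+\sin\theta\,\mathbf s .$$

Since $\beta>1-\gamma^2$, we can now choose $\psi\in(0,\arcsin\gamma)$ with $\lambda:=\beta/\cos^2\psi>1$. For $0\le\phi\le\psi$, each block of $\cos\phi\,\mathbf v(\theta+\phi)$ is at distance $\sin\phi<\gamma$ from the corresponding block of $\mathbf v(\theta)$, which is a unit vector. By (12), some $2$-admissible matrix maps $\mathbf v(\theta)$ to a positive multiple of $\mathbf v(\theta+\phi)$.

Start from $\theta_0=0$ and use $\phi=\psi$ at each step. As long as $\theta_{k-1}+\psi<\pi/2$, the vector obtained after applying $\mathbf T_k$ is a positive multiple of $\mathbf v(\theta_k)$, where $\theta_k\in(0,\pi/2)$ and
$$\tan\theta_k=\beta^k\tan(\theta_{k-1}+\psi).$$
Suppose that this continues forever. Then the numbers $\zeta_k=\beta^{-k}(1-\tan\psi\tan\theta_k)$ are all positive, and the addition formula gives
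$$\zeta_0=1,\qquad\zeta_k=1-\beta^{-k}\Big(\frac{\lambda}{\zeta_{k-1}}-1\Big).$$
By induction, $\zeta_k\le1-\beta^{-k}(\lambda-1)$ for $k\ge1$. This is negative for large $k$, a contradiction.

Hence there is a first index $k$ with $\theta_k+\psi\ge\pi/2$. At that step we use $\phi=\pi/2-\theta_k$ instead. We obtain a product $\Phi$ as in Lemma III.4, with $K=k+1$, that maps $1_n\otimes e_p$ to a multiple of $\mathbf s$. The linear map on $\mathbb R^p$ that sends $\xi$ to the average of the blocks of $\Phi(1_n\otimes\xi)$ is therefore singular. Let $e$ be a unit vector orthogonal to its range. Then $\Phi'(1_n\otimes e)\perp E_1$, and Lemma III.4 applies. ∎

We close this section by combining the positive results with known convergence theorems.

**Corollary III.10 (Convergence to second order stationary points).**

1. Let $\mathcal L_t$ be a KL function and let $\mathbf y_0$ have a density on $E_{r_t}$. Then the iterates $\mathbf y_k$ of NEAR-DGD$^t$ converge almost surely to a critical point of $\mathcal L_t$ with positive semidefinite Hessian.
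2. Let $f$ be real analytic, let $\alpha L\le\sqrt{1-\beta}$ and let $\mathbf y_0$ have a density on $E_1$. Then almost surely the iterates $x_{i,k}$ of NEAR-DGD$^+$ converge to a common critical point of $f$ with positive semidefinite Hessian.

*Proof.* By [1, Theorem III.8], if $\mathcal L_t$ is KL and $\alpha<2/L$, then $\{\mathbf y_k\}$ converges to a critical point of $\mathcal L_t$ from every initial point. The first statement follows from Theorem III.3.

For the second, put $F_k=f(\bar x_k)-\min\mathbf f$ and $D_k=\|\mathbf x_k-\mathbf M\mathbf x_k\|$. Averaging (2) gives $\bar x_{k+1}=\bar x_k-\frac\alpha n(\nabla f(\bar x_k)+\delta_k)$ with $\|\delta_k\|\le\sqrt nLD_k$. The descent lemma and the bound $\|\nabla\mathbf f(\mathbf M\mathbf x_k)\|^2\le2LF_k$ yield
$$F_{k+1}\le F_k-\frac{\alpha}{2n}\|\nabla f(\bar x_k)\|^2+\frac{\alpha L^2}{2}D_k^2,\qquad D_{k+1}\le\beta^{k+1}\big(2D_k+\alpha\sqrt{2LF_k}\big).$$
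Thus $F_k+\alpha L^2D_k^2$ grows at step $k$ by a factor of at most $1+O(\beta^{2k})$, and it stays bounded. It follows that $\{\bar x_k\}$ is bounded and $D_k=O(\beta^k)$.

We use the following special case of [5, Theorem 1]. Let $f$ be analytic and bounded below, with Lipschitz gradient. A bounded sequence converges to a critical point of $f$ if, for some $c,C>0$ and $\beta\in(0,1)$,
$$f(\bar x_{k+1})\le f(\bar x_k)-c\|\nabla f(\bar x_k)\|^2+C\beta^k,\qquad\|\bar x_{k+1}-\bar x_k\|\le C\|\nabla f(\bar x_k)\|+C\beta^k .$$
Both conditions hold here. By Theorem III.9, the limit is almost surely not a strict saddle. ∎

## IV. Results on Ring Networks

We evaluate (5) on a ring with $n\ge3$ nodes, where each node gives weight $2/3$ to itself and $1/6$ to each neighbor. Let $\Gamma=\log\frac{1+\gamma}{1-\gamma}>2\gamma$.

The distinct eigenvalues of $\mathbf W$ are $(2+\cos(2\pi j/n))/3$ for $0\le j\le\lfloor n/2\rfloor$. They are double except when $j=0$ or $j=n/2$. The logarithm of the ratio of two consecutive ones is
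$$G_j=\int_{2\pi j/n}^{2\pi(j+1)/n}\frac{\sin\phi}{2+\cos\phi}\,d\phi,\qquad 0\le j<\lfloor n/2\rfloor .$$
Hence $r_t=2j+1$ for the first $j$ with $tG_j\ge\Gamma$, and $r_t=n$ if there is no such $j$.

The integrand is at most $\phi$, and it is at least $2\phi/(3\pi)$ on $[0,\pi/2]$. Therefore $G_j\le2\pi^2(2j+1)/n^2$ for all $j$, and $G_j\ge\frac{4\pi}{3}(2j+1)/n^2$ when $j+1\le n/4$. Up to absolute constant factors, this gives
$$r_t\asymp\min\Big\{n,\ 1+\frac{\Gamma n^2}{t}\Big\}.$$
In the intermediate range, the required dimension is inversely proportional to the number of consensus rounds.

The integrand is also at most $1/\sqrt3$, so $r_t=n$ whenever $t\le\alpha Ln/2$. In this regime the hypothesis of [1] on the initial point cannot be weakened to any proper affine subspace. For $p\ge2$, fixing a single coordinate at a single node and drawing all others uniformly from $[-1,1]$ can lead to a saddle with probability one.

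Table I lists the values given by Theorem III.7 for $n=12$ and $p=4$, the sizes used in the experiment of [1], with the weights above and $\alpha L=1/2$.

**Table I.** Smallest dimension of a safe subspace.

| Consensus rounds $t$ | 1–3 | 4 | 5–8 | 9–24 | $\ge25$ |
|---|---|---|---|---|---|
| Dimension $pr_t$ | 48 | 28 | 20 | 12 | 4 |

For a common initial point and $p\ge3$, the largest safe value of $\alpha L$ is $(1-\beta)/(1+\beta)$ for NEAR-DGD$^1$ and $\sqrt{1-\beta}$ for NEAR-DGD$^+$. These are of order $n^{-2}$ and $n^{-1}$, respectively. For $n=12$ they are approximately $0.023$ and $0.211$.

## V. Conclusion

The number of consensus rounds in NEAR-DGD determines how much randomness its second order guarantee requires. For $p\ge2$, the smallest safe affine subspace has dimension exactly $pr_t$. A common random initial point is safe for NEAR-DGD$^t$ precisely when $\beta^t\le(1-\alpha L)/(1+\alpha L)$, and the corresponding sharp bound for NEAR-DGD$^+$ is $\alpha L\le\sqrt{1-\beta}$.

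These are worst-case statements. Our counterexamples are $\mathcal C^\infty$ and are tailored to the steplength and to the set of initial points, and exact convergence to the saddle need not survive a perturbation of the objective. We do not know whether real analytic instances can attain the same bounds. The exact threshold of NEAR-DGD$^+$ in the cases not covered by the second part of Theorem III.9 also remains open.
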